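# Regret of Multi-user Online Learning without Strictly Decreasing Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ identical users that share channels with constant but unknown rates. The users know $M$, have a common clock, and observe only their own rewards. Tekin and Liu showed that such users reach a unique socially optimal allocation in finite expected time if every additional user strictly lowers the rate of a channel. We show that strictness cannot be dropped, and we determine the price of dropping it. When the interference functions are only non-increasing, no policy converges almost surely on every instance. The best order of regret at time $n$ that one policy can attain on all instances is $\log\log n$ for two users, the inverse of the three-petal sunflower function for three users, and $\log n$ for four or more. In particular, three users can have regret $o(\log n)$ on every instance if and only if the three-petal Erdős–Rado conjecture is false. The lower bounds hold on a class of interference-free instances. On every instance that has some interference, the matching algorithm converges in finite expected time.

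## 1 Introduction

A group of $M$ users shares $N$ wireless channels without a controller, and the rate a user obtains depends on how many users select its channel. Tekin and Liu [15] analyzed this problem under three levels of information. Their strongest guarantee is for case (C3), in which the rates are constant and the users know $M$ but cannot communicate. There the Random Selection algorithm reaches the socially optimal allocation, assumed unique, in finite expected time [15, Theorem 3].

That algorithm waits until it has seen $M$ different rewards on each channel, so it needs every interference function (IF) to be strictly decreasing. This fails when a channel carries several users at full rate, or when rates come from a short table of coding schemes. Two questions follow: (1) can another algorithm converge in finite time for all non-increasing IFs, and (2) if not, how small can the regret be?

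The answer to the first question is no (Theorem 1). A user that has never seen its reward change cannot tell whether there is no interference, or whether another user has happened to copy all of its moves. It must therefore keep leaving the best channel, although there is no noise to average out.

The answer to the second question depends on $M$. The lower bounds below apply to every policy whose regret is $O(n^\alpha)$ on each instance for some $\alpha<1$. They hold on the interference-free instances that we call *hard* in Sect. 2. Here $D$ is the difference between the two best rates.

With two users, the optimal regret has order $\log\log n$. We find its exact constant among uniformly good policies (Theorem 2).

With three users, the optimal regret has order $D\psi(n)$, where $\psi(n)$ is the least $d$ for which some $n$ sets of size $d$ contain no three-petal sunflower (Theorem 3). A logarithmic lower bound for three users is therefore equivalent to the three-petal case of the Erdős–Rado conjecture [7]. According to [14], a recent OpenAI preprint proves that conjecture, which would give the order $\log n$. We have not examined that proof, and none of our theorems relies on it.

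With four or more users, the optimal regret is $DM\log M\log n$ up to a factor depending only on $\alpha$, as $n\to\infty$ (Theorem 4). This case uses no sunflower bound.

The algorithm that attains these rates converges in finite expected time as soon as one IF changes the reward anywhere. It does not need a unique optimum. Thus it also extends the theorem of Tekin and Liu to every instance with interference.

For noisy rewards that depend on the load, logarithmic or near-logarithmic regret has been obtained with load feedback [16] and with distinct user identities [11, 13]; see [6] for a survey. Lower bounds of the Lai–Robbins type [10] measure the cost of statistical estimation, and they vanish for constant rates. Zhang, Combes and Yang [17] study the error exponent of symmetry breaking by anonymous users over a known channel. They note that such an initialization adds a logarithmic term to the regret. In our problem the channel is unknown, and we bound the regret of all policies.

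The closest techniques come from the wake-up problem in radio networks. Isolating one of at most $M$ stations with failure probability $\epsilon$ takes $\Omega(\log M\log(1/\epsilon))$ rounds when the transmission probabilities are fixed in advance [8]. Newport [12] gave lower bounds for general algorithms, and Lemma 1 is a simulation argument of the same kind as his. The corresponding combinatorial objects on a bounded ground set are the locally thin families [1]. It is known in that setting that triples lead to sunflowers, and that an even group can be handled by splitting it in half. Those results bound the number of rounds or the size of the ground set. Here waiting is free and only departures from the best channel are charged, so our bounds must depend on the sizes of the sets alone.

We also borrow the geometrically spaced probabilities of [3] and the idea of signalling through collisions from [5]. Theorem 1 is in the spirit of the impossibility results of [9].

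Sect. 2 sets up the model and answers the first question. Sect. 3 describes the algorithm. Sects. 4, 5 and 6 treat two, three, and at least four users, and Sect. 7 concludes.

## 2 Preliminaries

Write $[x]=\{1,\dots,x\}$, and let $M,N\ge2$. In slot $t$ user $i$ selects a channel $\sigma_i(t)\in[N]$. If $k$ users select channel $j$, each receives and observes exactly $v_j(k)=\mu_jg_j(k)$, where $\mu_j$ is the rate and $g_j$ the IF. An *instance* is any array $v$ with
$$1\ge v_j(1)\ge\dots\ge v_j(M)\ge0\qquad(j\in[N]).$$

All users run the same policy, with independent and identically distributed private random seeds. A user's choice may depend on $M$, $N$, $t$, its seed, and its own past actions and rewards.

The welfare of an action profile is the sum of the $M$ rewards, and $v^*$ is its maximum. The regret $R_v(n)$ is $nv^*$ minus the expected total welfare in slots $1,\dots,n$. The convergence time $T\le\infty$ is the first slot from which the profile is always optimal, so $R_v(n)\le M\,E[T]$.

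For $0<\alpha<1$, a policy is *$\alpha$-good* if $R_v(n)=O(n^\alpha)$ for every $v$. It is *uniformly good* if it is $\alpha$-good for all such $\alpha$. Asymptotic notation refers to $n\to\infty$ with the instance fixed.

For any instance put $w_j=v_j(M)$. Let $a$ maximize $w_j$, and let $b$ maximize $w_j$ over $j\ne a$, breaking ties by the smallest index. Put $D_j=w_a-w_j$ and $D=D_b$.

Channel $j$ is *live* if $v_j(1)>w_j$. An instance is *flat* if it has no live channel. A flat instance is *hard* if
$$D>0\qquad\text{and}\qquad\Gamma:=1-w_a-(M-1)D>0 .$$
The second condition says that a lone user on $a$ could conceivably gain enough to justify moving all other users to $b$. One example is $w_1=1/2$ and $w_j=1/2-1/(2M)$ for $j>1$.

For a flat instance $v$, let $v^j$ be the instance obtained by raising the single entry $v_j(1)$ to $1$.

**Lemma 1.** *Let $v$ be flat and let $G$ be a set of users. Run a policy on $v$ and on $v^j$ with the same seeds. Suppose that in the run on $v$ no slot $t\le n$ has exactly one member of $G$ on channel $j$. Then the members of $G$ take the same actions in both runs up to time $n$.*

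*Proof.* Suppose their histories agree before slot $t$. Then their actions in slot $t$ agree. A member on a channel $j'\ne j$ receives $w_{j'}$ in both runs. A member on $j$ shares it with another member, so it receives $w_j$ in both runs, whatever the users outside $G$ do. The claim follows by induction. ∎

On a flat instance the actions of a user depend only on its own seed. Hence, in the run on a hard instance $v$, the sets
$$S_i=\{t\le n:\sigma_i(t)\ne a\}$$
are iid. With $s=E|S_1|$ we have
$$R_v(n)\ge MDs. \tag{1}$$

For $|G|\ge2$, let $\mathcal E_G$ be the event that no slot lies in exactly $|G|-1$ of the sets $S_i$, $i\in G$. On this event Lemma 1 applies with $j=a$. In the run on $v^a$, every slot $t\le n$ outside $\bigcap_{i\in G}S_i$ then has at least two users on $a$, and hence welfare at most $Mw_a$. The optimum of $v^a$ is at least $1+(M-1)w_b=Mw_a+\Gamma$. Therefore
$$R_{v^a}(n)\ge\Gamma\,E\Big[\Big(n-\Big|\bigcap_{i\in G}S_i\Big|\Big)\mathbf 1_{\mathcal E_G}\Big]. \tag{2}$$

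**Theorem 1.** *Suppose a policy converges almost surely on a hard instance $v$. Then on $v^a$ it has linear regret, and with positive probability it never converges.*

*Proof.* On $v$, the set of all slots in which user 1 is away from $a$ is almost surely finite. There are countably many finite sets, so one of them, say $A$, has probability $p>0$. With probability $p^2$, users 1 and 2 both have the set $A$. Then $\mathcal E_{\{1,2\}}$ holds for every $n$, and the run on $v^a$ loses at least $\Gamma$ in every slot outside $A$. ∎

## 3 An Algorithm for Socially Optimal Allocation

The Probe and Roll Call algorithm (PRC) is given in Fig. 1. After $N$ initial slots it works in frames of fixed length, indexed by $u=1,2,\dots$. A user is *quiet* until it has evidence of interference, and *alert* afterwards. Its status changes only between frames.

Each user $i$ independently draws a *visit set* $U_i$ and $q$ *leave sets* $Q_i^1,\dots,Q_i^q$. All of these are sets of frame indices. The number $q$ and the laws of the leave sets depend on $M$ and are given in Sects. 4–6.

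To define the visit set, divide the positive integers into consecutive windows $W_1,W_2,\dots$ of lengths
$$L_l=2^{\lceil 2^l/l\rceil}.$$
A *sparse set* consists of one uniform point from each window, chosen independently. Each $U_i$ is a sparse set. Note that $L_l\le L_{l+1}\le L_l^2$.

> **PRC (for user $i$)**
>
> Play channel $j$ in slot $j$, for $j=1,\dots,N$. Record $w_j$ and compute $a$ and $b$. Start quiet. In frame $u$:
>
> 1. **Visit slots**, one for each $j\ne a$. Play $j$ if quiet and $u\in U_i$. Otherwise play $a$.
> 2. **Leave slots**, one for each $c\in[q]$. Play $b$ if alert or if $u\in Q_i^c$. Otherwise play $a$.
> 3. **Roll call**, with one slot $(j,B)$ for each $j\in[N]$ and $B\subseteq[M]$. If quiet, play $a$ throughout. If alert, draw one fresh uniform rank $\rho\in[M]$ for this frame. In slot $(j,B)$ play $j$ if $\rho\in B$, and the cyclically next channel otherwise.
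> 4. **Stopping.** An alert user *hears* a rank $\rho'\ne\rho$ if its rewards in slots $(j,B)$ and $(j,B\cup\{\rho'\})$ differ for some $j$ and some $B\ni\rho$. If it hears all $M-1$ other ranks, it reads each $v_j(k)$ from a slot $(j,B)$ with $\rho\in B$ and $|B|=k$. It then computes the lexicographically first optimal profile $\sigma^*$ and plays $\sigma^*_\rho$ forever.
> 5. **Update.** Become alert if, during this frame, a reward on some channel $j$ differed from $w_j$.
>
> **Fig. 1.** Pseudocode of PRC

**Lemma 2.** *No user stops before the first frame in which all users are alert and have distinct ranks. At the end of that frame all users stop, and their profile is optimal from then on.*

*Proof.* Consider a frame before which nobody has stopped. If nobody holds rank $\rho'$, then slots $(j,B)$ and $(j,B\cup\{\rho'\})$ have the same action profile, so nobody hears $\rho'$. Thus a user can stop only if all $M$ ranks are held. This requires all users to be alert with distinct ranks.

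Conversely, suppose they are. Since some user is alert, $v_j(k)\ne v_j(k+1)$ for some $j$ and some $k<M$. For any $\rho\ne\rho'$, choose $B$ of size $k$ that contains $\rho$ but not $\rho'$. The loads on $j$ in the two slots are $k$ and $k+1$, so the user of rank $\rho$ hears $\rho'$. Hence all users stop, read the correct instance, and compute the same $\sigma^*$. ∎

**Lemma 3.** *A sparse set has at most $(1+o(1))\log_2\ln n$ elements in $[n]$. Among $M$ independent sparse sets, the first element of a given set that belongs to none of the others has finite expectation.*

*Proof.* If $W_{l+1}$ meets $[n]$, then $2^l/l\le\log_2n$. This gives the first claim.

In window $l$, the given set shares its point with probability at most $M/L_l$, independently over windows. So the expectation is at most
$$L_1+\sum_{l\ge1}\frac{M^lL_{l+1}}{L_1\cdots L_l}.$$
The series converges, because
$$\log_2\frac{L_{l+1}}{L_1\cdots L_l}\le1+\frac{2^{l+1}}{l+1}-\frac{2^{l+1}-2}{l}\le3-\frac{2^{l+1}}{l(l+1)}.\qquad∎$$

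Let $\tau$ be the first frame at whose end all users are alert.

**Lemma 4.** *For any choice of leave sets, PRC has the following properties.*

*(a) If $E[\tau]<\infty$, then $E[T]<\infty$.*

*(b) If some channel $j\ne a$ is live, then $E[\tau]<\infty$.*

*(c) If $a$ is live and exactly one user is quiet in a frame, that user becomes alert at the end of the frame.*

*(d) On a flat instance,*
$$R_v(n)\le(1+o(1))\,M\sum_jD_j\log_2\ln n+MD\sum_{c=1}^qE|Q_1^c\cap[n]|.$$

*Proof.* (a) In each frame after $\tau$, the ranks are distinct with probability $M!/M^M$. Apply Lemma 2.

(b) Consider the first frame in $U_i$ that lies in no other visit set. If user $i$ is still quiet, it is alone on $j$ in the visit slot for $j$, and it becomes alert. Apply Lemma 3 to each user.

(c) The quiet user is alone on $a$ in the roll call slot $(b,[M])$.

(d) Nobody becomes alert. After the first $N$ slots, a user leaves $a$ only as its visit and leave sets prescribe. At most $n$ frames have begun by time $n$. ∎

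To prove $E[T]<\infty$ on all non-flat instances, it now suffices to prove $E[\tau]<\infty$ when $a$ is live.

## 4 Optimal Regret with Two Users ($M=2$)

For two users we take $q=0$.

**Theorem 2.** *Let $M=2$.*

*(i) Every $\alpha$-good policy satisfies, on every hard instance $v$,*
$$\liminf_{n\to\infty}\frac{R_v(n)}{\ln\ln n}\ge\frac{2\sum_jD_j}{\ln\big(1+\frac1{1-\alpha}\big)}.$$

*(ii) PRC has $E[T]<\infty$ on every non-flat instance. On every flat instance,*
$$\limsup_{n\to\infty}\frac{R_v(n)}{\ln\ln n}\le\frac{2\sum_jD_j}{\ln2}.$$

*Thus, on hard instances, the constant of PRC is optimal among uniformly good policies.*

*Proof.* (i) Fix $j\ne a$, and let $V_i$ be the set of all slots in which user $i$ plays $j$ in the run on $v$. Suppose $V_1\cap[n]=V_2\cap[n]$. By Lemma 1, the run on $v^j$ never has load one on $j$ up to time $n$. Its welfare in each slot is then at most $2w_a$, while its optimum is $1+w_a$. Hence
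$$\sum_AP(V_1\cap[n]=A)^2\le\frac{R_{v^j}(n)}{(1-w_a)n}=O(n^{\alpha-1}). \tag{3}$$

For a finite set $A$ of positive integers, let $\Pi(A)$ be the product of its elements. For $\epsilon>0$, the number of sets with $\Pi(A)\le y$ is at most
$$y^{1+\epsilon}\sum_A\Pi(A)^{-1-\epsilon}=y^{1+\epsilon}\prod_{x\ge1}(1+x^{-1-\epsilon})=O(y^{1+\epsilon}).$$
Fix $0<\theta<\theta'<1-\alpha$, and choose $\epsilon$ with $\theta'(1+\epsilon)<1-\alpha$. By (3) and the Cauchy–Schwarz inequality,
$$P\big(\Pi(V_1\cap[n])\le n^{\theta'}\big)^2=O\big(n^{\theta'(1+\epsilon)+\alpha-1}\big).$$
The exponent is negative, so these probabilities are summable along the powers of two. By the Borel–Cantelli lemma and monotonicity in $n$, almost surely
$$\Pi(V_1\cap[n])\ge(n/2)^{\theta'}\ge(n+1)^\theta\quad\text{for all large }n. \tag{4}$$

In particular $V_1=\{x_1<x_2<\cdots\}$ is infinite. Put $P_l=x_1\cdots x_l$. Taking $n=x_{l+1}-1$ in (4) gives $x_{l+1}^\theta\le P_l$. Therefore $\ln P_{l+1}\le(1+1/\theta)\ln P_l$ for large $l$, and $\ln x_l=O((1+1/\theta)^l)$ almost surely. It follows that
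$$\liminf_n\frac{|V_1\cap[n]|}{\ln\ln n}\ge\frac1{\ln(1+1/\theta)}\quad\text{almost surely.}$$
By Fatou's lemma the same bound holds for $E|V_1\cap[n]|$. Channel $j$ contributes $2D_jE|V_1\cap[n]|$ to $R_v(n)$. Sum over $j\ne a$ and let $\theta\uparrow1-\alpha$.

(ii) The regret bound is Lemma 4(d). Suppose $a$ is live, and consider the first frame in $U_1\setminus U_2$. If both users are still quiet, user 2 is alone on $a$ in a visit slot. So at least one user is alert by the end of this frame. By Lemma 4(c), both are alert one frame later. Lemma 3 gives $E[\tau]<\infty$. ∎

Two users can make do with few departures because a departure at a random time in a long window almost always leaves the other user alone. With three users, two must depart in the same slot.

## 5 Optimal Regret with Three Users ($M=3$)

Call a triple of sets, with repetitions allowed, *silent* if no element lies in exactly two of them. A silent triple of distinct sets is precisely a *sunflower* with three petals. Let $f(d)$ be the largest size of a sunflower-free family of $d$-element sets, so that $f(0)=1$ and $f(1)=2$. Define
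$$\psi(n)=\min\{d:f(d)\ge n\}.$$

The three-petal Erdős–Rado conjecture [7] states that $f(d)\le C^d$ for some constant $C$. Bell, Chueluecha and Warnke [4], building on [2], proved that $f(d)\le(C\ln d)^d$ for some $C$ and all $d\ge2$.

**Lemma 5.** *(a) In a sunflower-free family of $d$-element sets, every silent triple consists of three equal sets.*

*(b) $f(d+d')\ge f(d)f(d')$.*

*(c) Three iid random subsets of $[n]$, each of size at most $d$, are silent with probability at least $3/(4f(d)^3)$.*

*Proof.* (a) The triple has the form $(A,A,A')$, up to order. Silence gives $A\subseteq A'$, so $A=A'$.

(b) Take extremal families on disjoint ground sets, and form all unions of one set from each. A silent triple of unions is silent on both ground sets. By (a), its three sets are equal.

(c) Take $2f(d)+1$ independent samples. Either three are equal, or at least $f(d)+1$ are distinct. In the second case, pad the distinct sets to size $d$ with new elements, each used once. The padded family contains a sunflower, and removing the padding leaves a silent triple. So some triple of samples is always silent. By symmetry, the required probability is at least $1/\binom{2f(d)+1}{3}\ge3/(4f(d)^3)$. ∎

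By (b), $f$ is increasing and $f(d)\ge2^d$. Together with [4], this gives
$$\psi(n)\le\lceil\log_2n\rceil,\qquad\psi(n)=\Omega(\log n/\log\log\log n). \tag{5}$$

The next lemma turns extremal families into a schedule that works at every time. The main step is to place the most frequent elements first.

**Lemma 6.** *There is a random set $Q$ of positive integers with the following properties for all large $u$. First, $|Q\cap[u]|\le4\psi(u)$. Second, for independent copies $Q_1,Q_2,Q_3$, the triple $(Q_1\cap[u],Q_2\cap[u],Q_3\cap[u])$ is silent with probability at most $u^{-1/2}$.*

*Proof.* Divide the positive integers into consecutive stages $\ell=0,1,\dots$. Stage $\ell$ has length $\Lambda_\ell=df(d)$, where $d=2^\ell$.

For this stage fix a sunflower-free family of $f(d)$ sets of size $d$. Its union has at most $\Lambda_\ell$ elements. Identify these with the first positions of the stage, ordered so that the fraction $p_x$ of sets containing position $x$ is non-increasing in $x$. Since $\sum_xp_x=d$, we have $p_x\le d/x$. Let $Q$ consist of one uniform member of the family in each stage, chosen independently.

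Fix $1\le y\le\Lambda_\ell$, and suppose three independent members are silent on the first $y$ positions. By Lemma 5(a), either they are all equal, or two of them share a position $x>y$. The probability of this is at most
$$\frac1{f(d)^2}+3\sum_{x>y}p_x^2\le\frac{d^2}{y^2}+\frac{3d^2}{y}\le\frac{4d^2}{y}. \tag{6}$$

Now let $u$ be the $y$th position of a stage $\ell\ge1$. Then $u>f(2^{\ell-1})$, so $2^\ell<2\psi(u)$. Hence $|Q\cap[u]|<2^{\ell+1}<4\psi(u)$.

Stage lengths at least double, so $u\le y+2\Lambda_{\ell-1}$. Thus $y\ge u/3$ or $\Lambda_{\ell-1}\ge u/3$. Apply (6) to stage $\ell$ in the first case, and to all of stage $\ell-1$ in the second. The probability of silence is at most $48\psi(u)^2/u$. By (5), this is at most $u^{-1/2}$ for large $u$. ∎

For three users PRC takes $q=40$ independent leave sets. Twenty have the law in Lemma 6, and twenty are sparse sets.

**Theorem 3.** *Let $M=3$.*

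*(i) Every $\alpha$-good policy satisfies, on every hard instance $v$ and for all large $n$,*
$$R_v(n)\ge\tfrac3{10}(1-\alpha)D\,\psi(n).$$

*(ii) PRC has $E[T]<\infty$ on every non-flat instance. On every flat instance,*
$$R_v(n)\le240D\,\psi(n)+O(\log\log n).$$

*Proof.* (i) By (1), it suffices to show $s\ge(1-\alpha)\psi(n)/10$. By (5), we may assume $s\le n/4$.

Put $d=\lfloor2s\rfloor$. By Markov's inequality, $S_1,S_2,S_3$ all have size at most $d$ with probability at least $1/8$. Conditioned on this event they remain iid. The event $\mathcal E_{\{1,2,3\}}$ says that they are silent. So (2) and Lemma 5(c) give
$$R_{v^a}(n)\ge\Gamma\cdot\frac n2\cdot\frac18\cdot\frac3{4f(d)^3}.$$
Hence $f(d)^3=\Omega(n^{1-\alpha})$. Let $\kappa=\lceil4/(1-\alpha)\rceil\le5/(1-\alpha)$. By Lemma 5(b), $f(\kappa d)\ge f(d)^\kappa\ge n$ for large $n$. Therefore $\psi(n)\le\kappa d\le10s/(1-\alpha)$.

(ii) The regret bound follows from Lemmas 3, 4(d) and 6.

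Suppose $a$ is live, and let $\tau_1$ be the first frame at whose end some user is alert. If all users are quiet in a frame that lies in exactly two of $Q_1^c,Q_2^c,Q_3^c$, then the remaining user is alone on $a$ in leave slot $c$. Lemma 6, applied to the twenty independent copies, gives
$$P(\tau_1>u)\le u^{-10}\quad\text{for large }u.$$

Given a large $u$, let $W_l$ be the last window contained in $[u]$. Then
$$u<(l+1)L_{l+1}\le(l+1)L_{l-1}^4\le L_{l-1}^5 .$$
Suppose that $\tau_1\le L_{l-1}$, so that some user is alert before $W_l$ begins. Suppose also that, for one of the twenty sparse leave sets, the three users have distinct points in $W_l$.

Then at most one user is quiet after $W_l$. Indeed, suppose two were. At the point of one of them, that user and the alert user would both leave $a$. The other would be alone on $a$ and would become alert, a contradiction.

By Lemma 4(c), $\tau\le u+1$ under these two suppositions. Consequently
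$$P(\tau>u+1)\le L_{l-1}^{-10}+(3/L_l)^{20}=O(u^{-2}),$$
and $E[\tau]<\infty$. ∎

**Corollary 1.** *Let $M=3$ and $N\ge2$. There is a policy with regret $o(\log n)$ on every instance if and only if the three-petal Erdős–Rado conjecture is false.*

*Proof.* If $f(d)\le C^d$ for all $d$, then $\psi(n)\ge\ln n/\ln C$, and Theorem 3(i) rules out such a policy.

Otherwise $\sup_{d\ge1}d^{-1}\ln f(d)=\infty$. By Lemma 5(b) and Fekete's lemma, $d^{-1}\ln f(d)\to\infty$. Since $f(\psi(n)-1)<n$, we get $\psi(n)=o(\log n)$. Theorem 3(ii) then provides the policy. ∎

## 6 Optimal Regret with Four or More Users ($M\ge4$)

With four users there is a further way for a group to learn nothing: two halves of the group may be entirely absent from $a$ in the same slots. We bound the probability of this event through entropy. Let $H$ denote entropy in nats, and let $h(x)=-x\ln x-(1-x)\ln(1-x)$.

**Lemma 7.** *For every $p\in[0,1]$, $\ \sum_{l\ge1}h(p^{2^l})\le7p$.*

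*Proof.* By Jensen's inequality,
$$h(x)\le2\ln\big(\sqrt x+\sqrt{1-x}\big)=\ln\big(1+2\sqrt{x(1-x)}\big)\le2\sqrt{x(1-x)}.$$
Thus $h(y^2)\le2\sqrt2\,y\sqrt{1-y}$ for $y\in[0,1]$. The function $\Phi(y)=1-\sqrt{1-y}$ satisfies $0\le\Phi(y)\le y$ and
$$\Phi(y)-\Phi(y^2)=\frac{y\sqrt{1-y}}{1+\sqrt{1+y}}\ge\frac{y\sqrt{1-y}}{1+\sqrt2}.$$
Since $2\sqrt2(1+\sqrt2)<7$, we have $h(y^2)\le7(\Phi(y)-\Phi(y^2))$. Sum this over $y=p,p^2,p^4,\dots$. ∎

For $M\ge4$, PRC takes $q=4\lceil\log_2M\rceil$ independent leave sets, four for each $l=1,\dots,\lceil\log_2M\rceil$. A set with index $l$ contains each of $1,2,4,8,\dots$ independently with probability $1-2^{-l}$, and contains nothing else.

**Theorem 4.** *Let $M\ge4$.*

*(i) Every $\alpha$-good policy satisfies, on every hard instance $v$,*
$$\liminf_{n\to\infty}\frac{R_v(n)}{\ln n}\ge\frac{1-\alpha}{14}\,DM\big(\lfloor\log_2M\rfloor-1\big).$$

*(ii) PRC has $E[T]<\infty$ on every non-flat instance. On every flat instance,*
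$$R_v(n)\le4DM\lceil\log_2M\rceil\log_2n+O(\log\log n).$$

*Proof.* (i) Let $m=\lfloor\log_2M\rfloor-1\ge1$. By (1), we may assume $s\le n/4$. Put $p_t=P(t\in S_1)$, so that $\sum_tp_t=s$. For $r=2,4,\dots,2^m$ define
$$Z_r=S_1\cap\dots\cap S_r,\qquad Z_r'=S_{r+1}\cap\dots\cap S_{2r}.$$
Subadditivity of entropy and Lemma 7 give
$$\sum_{l=1}^mH(Z_{2^l})\le\sum_{t=1}^n\sum_{l=1}^mh(p_t^{2^l})\le7s .$$
Choose $r$ with $H(Z_r)\le7s/m$, and write $Z=Z_r$ and $Z'=Z_r'$. These two sets are iid. Let $\pi$ be their law.

A slot lying in exactly $2r-1$ of $S_1,\dots,S_{2r}$ would lie in exactly one of $Z$ and $Z'$. So $Z=Z'$ implies $\mathcal E_{[2r]}$, and in that case the intersection of all $2r$ sets is $Z$.

The event $\mathcal A=\{|Z|\le n/2\}$ has probability at least $1/2$ by Markov's inequality. Since $-\ln\pi(Z)\ge0$, we have $E[-\ln\pi(Z)\mid\mathcal A]\le2H(Z)$. Jensen's inequality now gives
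$$P(Z=Z',\mathcal A)=P(\mathcal A)\,E[\pi(Z)\mid\mathcal A]\ge\tfrac12e^{-2H(Z)}.$$
Substituting into (2),
$$R_{v^a}(n)\ge\frac{\Gamma n}{4}\,e^{-14s/m}. \tag{7}$$
The left side is $O(n^\alpha)$, so $s\ge\frac m{14}(1-\alpha)\ln n-O(1)$. Apply (1).

(ii) Each leave set has at most $1+\log_2n$ elements in $[n]$. The regret bound therefore follows from Lemma 4(d).

Suppose $a$ is live. Consider a frame whose index is a power of two, and condition on the past. Let $r$ users be quiet. If $r=1$, Lemma 4(c) applies. If $r\ge2$, choose $l$ with $2^{l-1}<r\le2^l$. In each of the four leave slots with index $l$, independently, exactly one user stays on $a$ with probability
$$r2^{-l}(1-2^{-l})^{r-1}\ge\frac1{2e}.$$
That user is quiet and becomes alert.

Thus, while quiet users remain, such a frame fails to alert a new user with conditional probability at most $(1-\frac1{2e})^4<0.45$. At most $M$ successes are needed, so $P(\tau>2^x)=O(x^M\,0.45^x)$. Hence
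$$E[\tau]\le1+\sum_{x\ge0}2^xP(\tau>2^x)<\infty.\qquad∎$$

The regret in Theorems 2–4 is due entirely to the symmetry of the users. If they carried distinct labels $1,\dots,M$, a single roll call with the labels as ranks would reveal the instance, and the regret would be bounded on every instance.

PRC is designed for its dependence on $n$. Its frame length and our bound on $E[T]$ grow at least exponentially in $M$. The schedule for three users requires extremal sunflower-free families. These can be found by finite search, but we make no claim of efficiency.

## 7 Conclusion

For identical users with constant rates and non-increasing IFs, finite expected convergence time extends to every instance with some interference, but no policy achieves it on all instances. On hard interference-free instances, the optimal regret has order $\log\log n$, $\psi(n)$ or $\log n$, according as there are two, three, or more users. The exact constant for $M\ge4$ remains open, as does the dependence on $M$ when the IFs need not be monotone.
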